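# Tight Oracle Complexity of Convex Learning with Non-convex Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse, low-rank and quantized predictors are often fitted by minimizing a convex loss plus a non-convex regularizer. We determine, up to logarithmic factors, how many exact oracle calls are needed to find a $(\delta,\epsilon)$-stationary point of such a problem. For a convex, $G$-Lipschitz, $L$-smooth loss with $L\le\infty$ and initial gap $\Delta$, the answer is
$$\tilde\Theta\Big(\frac{\Delta}{\epsilon^2}\min\Big\{L,\ \sqrt{\frac{LG}{\delta}},\ \frac{G^3}{\delta\epsilon^2}\Big\}\Big),$$
provided that $\Delta\ge 6G\delta$ and that $\min\{G,L\delta\}/\epsilon$ exceeds a polylogarithmic threshold. The lower bound holds when the regularizer is the indicator of a completely known set. It applies to every randomized algorithm and every noiseless local oracle, and it still bounds the number of rounds when polynomially many queries are made in parallel. For non-smooth losses the rate is $\delta^{-1}\epsilon^{-4}$, whereas $\delta^{-1}\epsilon^{-3}$ suffices for a non-convex loss with a convex regularizer.

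**Index Terms:** Oracle complexity, non-convex regularizers, Goldstein stationarity, parallel lower bounds.

## I. Introduction

Structure in a learned model is commonly imposed through a non-convex term, such as an $l_0$ or $l_p$ penalty, a rank constraint or a quantization grid. The data-fitting term, by contrast, is often convex. It may be non-smooth, like the hinge and quantile losses, or smooth with a large constant, like their Huber approximations. We study
$$\min_{x\in\mathbb R^d}F(x):=f(x)+r(x),\tag{1}$$
where the convex Lipschitz loss $f$ is accessed through an oracle and $r$ is a known lower semicontinuous function.

Subgradients of a non-smooth loss can stay large arbitrarily close to a solution. We therefore allow subgradients from a ball of radius $\delta$ and, as in [1], seek a point with
$$\operatorname{dist}\big(0,\ \partial_\delta f(x)+\partial r(x)\big)\le\epsilon .$$
Here $\partial_\delta f$ is the Goldstein subdifferential [2] and $\partial r$ is the limiting subdifferential.

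Non-asymptotic guarantees for general non-convex $r$ were given by Xu et al. [3] and by Metel and Takeda [4], who replace $r$ by its Moreau envelope. Xu, Jin and Yang [5] analyzed the proximal step directly and obtained $O(L\Delta\epsilon^{-2})$ exact gradient calls for an $L$-smooth loss. Liang et al. [6] extended this analysis to arbitrary sampling. These bounds deteriorate as $L\to\infty$. For Lipschitz losses on arbitrary closed sets, Metel [1, Corollary 14] obtained $O(dG^3\Delta\delta^{-1}\epsilon^{-4})$ calls by randomized smoothing.

Better rates are known when the non-convexity lies only in the loss. For $r=0$, $O(G^2\Delta\delta^{-1}\epsilon^{-3})$ calls suffice [7], [8]. The same rate was recently reached, under Goldstein-type criteria, for convex regularizers [9] and convex constraints [10].

Two questions remain for Problem (1). Can the rate $\delta^{-1}\epsilon^{-3}$ be achieved for non-convex $r$, at least when $f$ is convex and the oracle is exact? And how much does smoothness of $f$ help? We answer both. Throughout, let
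$$\mathcal R:=\frac{\Delta}{\epsilon^2}\min\Big\{L,\ \sqrt{\frac{LG}{\delta}},\ \frac{G^3}{\delta\epsilon^2}\Big\}.$$

### A. Contributions

- Our main result is an $\tilde\Omega(\mathcal R)$ lower bound (Theorem 5.4). The loss is convex, the oracle has no noise, and $r$ is the indicator of a known finite union of polytopes. The algorithm may query infeasible points and perform unlimited computation.
- The same bound holds for the number of parallel rounds, with a loss that is only polylogarithmic in the number of queries per round.
- We match the bound by a sequential method with $\tilde O(\mathcal R)$ calls, for every $r$ (Corollary 3.2.1). The method combines standard components. For convex losses it removes the factor $d$ from [1], and it improves on [5] by a factor $\tilde\Omega(\sqrt{L\delta/G})$ when $L\delta\ge G$.
- For finite sums of non-smooth convex losses, independent importance sampling is optimal up to logarithms, for every profile of Lipschitz constants (Corollaries 3.2.2 and 5.4.2).

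### B. Other related work

**Lower bounds for stationarity.** Carmon et al. [11] treat smooth unconstrained problems. For unconstrained Goldstein stationarity, see [8] and [12]; no lower bound in that setting can exceed $\delta^{-1}\epsilon^{-3}$. Li and Pan [13] prove that $\Theta(\varrho G^2\Delta\epsilon^{-4})$ exact calls are needed for Moreau stationarity of $\varrho$-weakly convex functions, and Liu [14] treats the parallel version. Such functions can be written in the form (1) with a concave quadratic $r$. That reduction tolerates a radius $\delta$ only if $\varrho=O(\epsilon/\delta)$, so it also stops at $\delta^{-1}\epsilon^{-3}$.

**Hard convex functions.** Each node of our construction carries a shifted maximum of hidden coordinates, as in Nemirovski's parallel lower bound [15]. Smoothing such functions by inf-convolution follows [16], [17]. We also use Fenwick's dyadic decomposition [18]. The new ingredients are a tree-shaped feasible set and a rule that decides which nodes are hard.

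## II. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. The Fréchet and limiting subdifferentials are $\hat\partial r$ and $\partial r$. For the indicator of a closed set $C$, they are the normal cones $\hat N_C$ and $N_C$. We set
$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial f(x'),\qquad \operatorname{prox}_{\eta r}(x)=\arg\min_y\Big\{r(y)+\frac{\|y-x\|^2}{2\eta}\Big\}.$$

**Definition 1 (Stationarity).** Let
$$\operatorname{res}_\delta(x)=\operatorname{dist}(0,\partial_\delta f(x)+\partial r(x)),\qquad \operatorname{res}^+_\delta(x)=\inf_{\|x'-x\|\le\delta}\operatorname{dist}(0,\partial f(x')+\hat\partial r(x)).$$
Both are $+\infty$ outside $\operatorname{dom}r$. A point is $(\delta,\epsilon)$-stationary if $\operatorname{res}_\delta(x)\le\epsilon$.

We have $\operatorname{res}_\delta\le\operatorname{res}^+_\delta$. Our upper bounds control $\operatorname{res}^+_\delta$ and our lower bound concerns $\operatorname{res}_\delta$, so the results cover both criteria.

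**Definition 2 (Algorithms).** An oracle is *local* if it gives the same answer at $x$ for any two losses that agree near $x$. For example, it may return $f(x)$ and all of $\partial f(x)$. An *$(N,Q)$-algorithm* knows $r$ and all parameters. In each of $N$ rounds it submits at most $Q$ points to a local oracle, and it then outputs a point. Its choices are arbitrary measurable functions of the earlier answers and a random seed.

### A. Assumptions

**Assumption 1.**

1. The loss $f$ is convex, $G$-Lipschitz and $L$-smooth. The value $L=\infty$ imposes no smoothness.
2. The regularizer $r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous.
3. The initial point satisfies $F(x_0)-\inf F\le\Delta$.

Since $r(x)\ge\inf F-f(0)-G\|x\|$, every proximal set of $r$ is nonempty. We always take $\epsilon\le G$. The following facts about the Moreau envelope are standard [19, Chapters 6 and 10].

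**Lemma 2.1.** *Let $h$ be convex and $G$-Lipschitz, and let $h^\eta(x)=\min_y\{h(y)+\|y-x\|^2/(2\eta)\}$. Then $h^\eta$ is convex, $G$-Lipschitz and $(1/\eta)$-smooth, and $h-\eta G^2/2\le h^\eta\le h$. With $p=\operatorname{prox}_{\eta h}(x)$,*
$$\nabla h^\eta(x)=(x-p)/\eta\in\partial h(p),\qquad\|x-p\|\le\eta G.$$

## III. The Smoothed Proximal Gradient Method

We smooth the loss as much as the radius $\delta$ permits and leave $r$ unchanged.

> **Algorithm 1** Smoothed proximal gradient
>
> **Require:** $x_0$, $K$, $\lambda=G/\delta$.
>
> **For** $k=0,\dots,K-1$:
> 1. Compute an approximate minimizer $\hat p_k$ of $f(p)+\frac\lambda2\|p-x_k\|^2$.
> 2. Set $g_k=\lambda(x_k-\hat p_k)$.
> 3. Choose $x_{k+1}\in\operatorname{prox}_{r/(3\lambda)}\big(x_k-g_k/(3\lambda)\big)$.
>
> **Return** $x_R$, with $R$ uniform on $[K]$.

### A. Unified analysis

The first lemma is the inexact proximal gradient estimate of [5], [6], in a form that permits biased errors. Complete proofs of all results are in the Appendix.

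**Lemma 3.1.** *Let $h$ be $\lambda$-smooth with $(h+r)(x_0)-\inf(h+r)\le\Delta'$. For arbitrary vectors $g_k$, the iterates of Step 3 satisfy*
$$\sum_{k=1}^{K}\operatorname{dist}\big(0,\nabla h(x_k)+\hat\partial r(x_k)\big)^2\le64\lambda\Delta'+34\sum_{k=0}^{K-1}\|g_k-\nabla h(x_k)\|^2.$$

**Theorem 3.2 (Convergence guarantee).** *Under Assumption 1, let $K=\lceil128\lambda(\Delta+G\delta/2)/\epsilon^2\rceil$. If $\mathbb E\|g_k-\nabla f^{1/\lambda}(x_k)\|^2\le\epsilon^2/68$ for all $k$, then $\mathbb E[\operatorname{res}^+_\delta(x_R)^2]\le\epsilon^2$.*

By Markov's inequality, running the method with $\epsilon/2$ gives $\operatorname{res}^+_\delta(x_R)\le\epsilon$ with probability at least $3/4$.

### B. The method with exact subgradients

**Corollary 3.2.1 (Complexity with exact subgradients).** *Under Assumption 1 with $\Delta\ge G\delta$, a point with $\mathbb E[\operatorname{res}^+_\delta(x)^2]\le\epsilon^2$ can be found with $O(1+\mathcal R\log(2G/\epsilon))$ subgradient calls. For $L=\infty$ the logarithm is not needed.*

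### C. The method with independent sampling

Suppose that $f=\frac1M\sum_{i=1}^Mf_i$, where $f_i$ is convex and $G_i$-Lipschitz with $G_i>0$. Put $G=\frac1M\sum_iG_i$. Following [20], [6], include each index in a mini-batch independently with probability $p_i=G_i/(MG)$, and give its subgradient the weight $1/(Mp_i)$.

**Corollary 3.2.2 (Complexity with independent sampling).** *Under Assumption 1 with $\Delta\ge G\delta$, the guarantee of Theorem 3.2 is reached with $O(G^3\Delta\delta^{-1}\epsilon^{-4})$ component subgradients in expectation.*

## IV. The Hard Instance

To match Algorithm 1, we need about $G\Delta/(\delta\epsilon^2)$ hard steps, each of length about $\epsilon\delta/G$. In a standard chain function, a $\delta$-ball would contain many such steps. Averaging their gradients would then give a small Goldstein subgradient.

We avoid this by placing the steps on a tree. Each node has a hidden feasible direction along which all nearby gradients have the same negative slope, so averaging does not help.

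Fix integers $m\ge2$ and $D,E,n,B\ge1$ such that $m$ divides $D$, $n\le D/m$ and $E<2^m$. Set
$$A=216m,\qquad\Lambda=3A\sqrt D,\qquad\rho=\frac{D}{2\Lambda},\qquad\eta=\frac1{162A^2n^2}.$$
These satisfy $3\Lambda\eta\le\rho/3$ and $\rho<ED$.

### A. The hidden tree

Take the complete tree of depth $DE$ in which the edges leaving each internal node are labeled by the tuples $b\in[B]^n$. Write $|v|$ for the depth of $v$. Each internal node has a *secret* $u_v\in[B]^n$.

- An edge leaving $v$ is *correct* if its label agrees with $u_v$ in more than $n/2$ positions. Otherwise it is *wrong*.
- The *offset* of $v$ is $|v|\bmod m$. A node of offset $i$ is *on track* if the last $i$ edges of its root path are correct.
- A node $v$ in a set $S$ is *guarded in $S$* if it is on track and $S$ contains no on-track proper descendant of $v$ with the same offset.

If $S$ lies on one path, at most $m$ nodes are guarded in $S$.

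Starting at the root, cut each path into *blocks* of $m$ edges and into *epochs* of $D$ edges. A block is *perfect* if all its edges are correct. An epoch is *good* if it has fewer than $D/(2m)$ wrong edges. A good epoch thus contains more than $D/(2m)$ perfect blocks.

A node $c$ of depth $eD$ is a *checkpoint of level $e$*. We write $c_k$ for its ancestor of depth $kD$, and $\gamma(c)$ for the number of good epochs on its root path. A leaf is *winning* if $\gamma(c)>E/4$.

Let $\operatorname{low}(k)$ be the largest power of two dividing $k$. Define $I(0)=\emptyset$ and $I(e)=\{e\}\cup I(e-\operatorname{low}(e))$. For $e\le E$, binary expansion gives
$$|I(e)|\le m,\qquad\sum_{k\in I(e)}\operatorname{low}(k)=e,\qquad I(e)\cap[k]=I(k)\ \text{ for }k\in I(e).\tag{2}$$
Put $Y_k=25D\operatorname{low}(k)/A$. For each $j<m$, at most $E/2^j$ integers $k\in[E]$ have $\operatorname{low}(k)=2^j$. Hence $\sum_{k\in[E]}Y_k\le25mED/A\le ED$.

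### B. The feasible set

Each internal node $v$ owns coordinates $s_v\in\mathbb R$ and $z_v\in\mathbb R^{n\times B}$. Each non-root checkpoint $c$ owns a further coordinate $y_c$. Let $x_v$ collect the coordinates owned by $v$, and let $x$ collect all of them. The optimization variable is $w=(x,\tau)$ with $\tau\in\mathbb R$.

A root-to-leaf path defines a sequence of moves. For each of its edges $(v,v')$ in order, there is a tree move at $v$. If $v'$ is a checkpoint, a checkpoint move at $v'$ follows.

- The **tree move** at $v$ is *in progress* if $0\le s_v\le1$, $z_v\ge0$, and every row of $z_v$ sums to $s_v/\sqrt n$. It is *complete* if, in addition, $s_v=1$ and $z_{v,j,b_j}$ is a largest entry of row $j$ for every $j$. Here $b$ is the label of $(v,v')$.
- The **checkpoint move** at a checkpoint $c$ of level $e$ is *in progress* if $0\le y_c\le Y_e$. It is *complete* if $y_c=Y_e$.

Call $x$ *forward* if, for some path, one move is in progress, all earlier moves are complete, and all other coordinates vanish. Call it *terminal* if all moves of the path are complete. Forward points satisfy $\|x\|\le\sqrt{2ED}+ED\le2ED$.

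Let $\Sigma(x)=\sum_vs_v+\sum_cy_c$. All terminal points have the same value $\Sigma(x)=P\le2ED$. Let $\psi$ be the piecewise linear interpolant of $\psi(0)=0$, $\psi(1/2)=ED$ and $\psi(1)=-P$. Define
$$C=\{(x,-\Sigma(x)):x\text{ forward}\}\ \cup\ \{(\alpha x,\psi(\alpha)):x\text{ terminal},\ 0\le\alpha\le1\}.$$
The second part gives every leaf a route back to the origin. The set $C$ is a finite union of polytopes, contains $0$, and does not depend on the secrets.

### C. The loss

For an internal node $v$, a row $j\in[n]$ and a checkpoint $c$ of level $e$, define
$$q_{v,j}(x)=A\big(s_v-\sqrt n\,z_{v,j,u_{v,j}}\big)-1-\frac jn,\qquad q_v=\frac1n\sum_{j=1}^nq_{v,j},$$
$$h_c(x)=A\sum_{k\in I(e)}y_{c_k}-e-26D\gamma(c).$$

A *piece* is specified by three choices:

1. a checkpoint $c$;
2. a possibly empty set $S$ of internal nodes on one downward path from $c$, with depths in $[|c|,|c|+D)$;
3. a row $j(v)$ for each node $v$ guarded in $S$.

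The piece is the affine function
$$\ell=h_c+\sum_{v\text{ guarded in }S}q_{v,j(v)}+\sum_{v\in S\text{ not guarded in }S}q_v.$$

A guarded node discloses one entry of its secret, at the price $\|\nabla q_{v,j}\|^2=A^2(n+1)$. Any other node in $S$ discloses its whole secret, at the smaller price $\|\nabla q_v\|^2=2A^2$. The summands use disjoint coordinates, so
$$\|\nabla\ell\|^2\le A^2\big(m+m(n+1)+2D\big)\le\Lambda^2.$$

Let $\varphi$ be the maximum of all pieces. Every piece has $\ell(0)\le0$, and the root with $S=\emptyset$ gives the zero piece. Thus $0\le\varphi(x)\le\Lambda\|x\|$. Finally, set
$$\Phi(x,\tau)=\tau+\max\{\varphi(x),\ 2\Lambda(\|x\|-3ED)\},\qquad f=\Phi^\eta.\tag{3}$$
The function $\Phi$ is convex and $3\Lambda$-Lipschitz. By Lemma 2.1, so is $f$, and $f$ is $(1/\eta)$-smooth. Moreover, $f(0)\le0$ and $f\ge\tau-D$. Therefore
$$f(0)-\inf_Cf\le3ED.\tag{4}$$

**Lemma 4.1 (Location of stationary points).** *Let $W$ consist of the points $(\alpha x,\psi(\alpha))$ with $\alpha\in[1/2,1]$ and $x$ terminal for a winning leaf. Every $w\in C\setminus W$ satisfies*
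$$\operatorname{dist}\big(0,\ \partial_{\rho/3}f(w)+N_C(w)\big)\ge\tfrac14.$$

## V. The Lower Bound

### A. Unified analysis of randomized parallel algorithms

Draw all entries $u_{v,j}$ independently and uniformly from $[B]$. Fix the seed of an $(N,Q)$-algorithm, and regard its output as a query in round $N+1$. Put $\theta=1/(4An^{3/2})$.

A query $(x,\tau)$ is *bounded* if $\|x\|\le7ED$. A bounded query *names* each node $v$ with $\|x_v\|\ge\theta$, together with all ancestors of $v$. It *guesses* the value $b\in[B]$ for $u_{v,j}$ if either

- $|z_{v,j,b}|\ge\theta$, or
- it names a child of $v$ whose edge label has $j$-th entry $b$.

Let $V_t$ be the set of nodes named in rounds $1,\dots,t$. Then
$$|V_{N+1}|\le Z:=(N+1)\,Q\,(7ED/\theta)^2(ED+1),$$
and there are at most $(n+1)Z$ guesses in total. Since $Z$ does not depend on $B$, we may set $B=11(n+1)Z$.

For the analysis, we release secrets according to the following schedule. Once the queries of round $t$ have been submitted:

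1. If a guess hits an entry that has not yet been released, declare an *accident* and stop.
2. Otherwise, consider each internal $v\in V_t$. If $v$ is guarded in $V_t$, release the first unreleased entry of $u_v$, if there is one. If it is not guarded, release all of $u_v$.

Three lemmas prepare the main theorem.

**Lemma 5.1.** *If no accident occurs in rounds $1,\dots,t$, then the oracle answers in round $t$ are determined by the queries and the entries released so far. The choice of entries to release in round $t$ is determined by the queries and the earlier releases.*

**Lemma 5.2.** *An accident occurs with probability at most $1/10$.*

Let $t(v)$ be the round in which $v$ is first named. It is nondecreasing along downward paths.

**Lemma 5.3.** *Suppose that no accident occurs and $2^m>Z$. If a perfect block runs from $a$ to a named node $a'$, then $t(a')-t(a)>n/2$.*

**Theorem 5.4 (Lower bound).** *There is a universal constant $c_0>0$ with the following property. Let $Q\ge1$ be an integer and $m=\lceil17\log_2(Q\Delta/(\delta\epsilon))\rceil$. Suppose that*
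$$\Delta\ge6G\delta,\qquad\min\{G,L\delta\}\ge10^4m^{3/2}\epsilon.$$
*Then there are a dimension $d$ and a finite union of polytopes in $\mathbb R^d$, with indicator $r$, such that the following holds. For every $(N,Q)$-algorithm with*
$$N\le c_0\,\mathcal R/m^6,$$
*some loss satisfying Assumption 1 with $x_0=0$ makes the output fail to be $(\delta,\epsilon)$-stationary with probability at least $9/10$.*

*Proof Sketch.* By Lemma 4.1, a successful output names a winning leaf. The path to that leaf contains more than $ED/(8m)$ perfect blocks. Each takes more than $n/2$ rounds by Lemma 5.3. After rescaling, and up to powers of $m$,
$$E\asymp\frac{\Delta}{G\delta},\qquad D\asymp\frac{G^2}{\epsilon^2},\qquad n\asymp\min\Big\{\sqrt{\frac{L\delta}G},\ D\Big\}.$$
Their product is $\mathcal R$ when $L\delta\ge G$. Appendix C gives the full proof, including the case $L\delta<G$.

### B. Complexity for single losses and finite sums

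**Corollary 5.4.1 (Complexity with exact oracles).** *Under the conditions of Theorem 5.4, the worst-case number of calls needed to succeed with probability $3/4$ is $\tilde\Theta(\mathcal R)$, for either criterion in Definition 1. The same holds for the number of rounds when $Q$ is polynomial in $\Delta/(\delta\epsilon)$.*

**Corollary 5.4.2 (Complexity for finite sums).** *Fix positive $G_1,\dots,G_M$ with mean $G$, and assume the conditions of Theorem 5.4 with $L=\infty$ and $Q=1$. In the setting of Section III-C, the optimal expected number of component calls is $\tilde\Theta(G^3\Delta\delta^{-1}\epsilon^{-4})$.*

**Remark 1.** For non-smooth losses, the lower bound exceeds the rate $G^2\Delta\delta^{-1}\epsilon^{-3}$ of [8]–[10] by a factor $\tilde\Omega(G/\epsilon)$. Non-convexity in the known regularizer can therefore cost more queries than non-convexity in the unknown loss.

## VI. Conclusion

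We have characterized the exact-oracle complexity of finding stationary points of a convex loss with a non-convex regularizer, from the smooth to the non-smooth regime. A smoothed proximal gradient method is optimal up to logarithms, even among randomized parallel algorithms.

The lower bound is a worst case over sets and dimensions. Our set is built for the purpose, and its dimension is exponential in a polynomial of the parameters. It remains open whether the same bound holds in polynomial dimension or for specific constraints such as bounded rank, and whether the logarithmic gap can be closed.

## References

[1] M. R. Metel, "Sparse training with Lipschitz continuous loss functions and a weighted group $l_0$-norm constraint," *JMLR*, 2023. arXiv:2202.06141.

[2] A. A. Goldstein, "Optimization of Lipschitz continuous functions," *Math. Program.*, 1977.

[3] Y. Xu, Q. Qi, Q. Lin, R. Jin, and T. Yang, "Stochastic optimization for DC functions and non-smooth non-convex regularizers with non-asymptotic convergence," *ICML*, 2019.

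[4] M. R. Metel and A. Takeda, "Simple stochastic gradient methods for non-smooth non-convex regularized optimization," *ICML*, 2019.

[5] Y. Xu, R. Jin, and T. Yang, "Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems," *NeurIPS*, 2019.

[6] G. Liang, Q. Tong, J. Ding, M. Pan, and J. Bi, "Effective proximal methods for non-convex non-smooth regularized learning," *ICDM*, 2020.

[7] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, "Complexity of finding stationary points of nonconvex nonsmooth functions," *ICML*, 2020.

[8] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," *ICML*, 2023.

[9] M. Li, T. Tsuchiya, and K. Yamanishi, "Composite online-to-nonconvex conversion with optimal oracle complexity," arXiv:2610.12328, 2026.

[10] G. Buzaglo and G. Kornowski, "Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints," arXiv:2610.13787, 2026.

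[11] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[12] G. Kornowski, "The complexity of finding stationary points in nonsmooth nonconvex optimization," arXiv:2609.17780, 2026.

[13] J. Li and S. Pan, "Optimal oracle complexity for weakly convex optimization," arXiv:2608.03246, 2026.

[14] K. Liu, "Randomized parallel complexity of weakly convex optimization," arXiv:2611.07675, 2026.

[15] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.

[16] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, 2015.

[17] J. Diakonikolas and C. Guzmán, "Lower bounds for parallel and randomized convex optimization," *COLT*, 2019.

[18] P. M. Fenwick, "A new data structure for cumulative frequency tables," *Softw. Pract. Exper.*, 1994.

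[19] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.

[20] S. Horváth and P. Richtárik, "Nonconvex variance reduced optimization with arbitrary sampling," *ICML*, 2019.

[21] A. Rakhlin, O. Shamir, and K. Sridharan, "Making gradient descent optimal for strongly convex stochastic optimization," *ICML*, 2012.

[22] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## Appendix

### A. The Smoothed Proximal Gradient Method

**Proof of Lemma 3.1.** Put $d_k=x_{k+1}-x_k$ and $\zeta_k=g_k-\nabla h(x_k)$. Comparing $x_{k+1}$ with $x_k$ in the proximal problem gives
$$r(x_{k+1})+\langle g_k,d_k\rangle+\tfrac{3\lambda}2\|d_k\|^2\le r(x_k).$$
Add the smoothness inequality for $h$ and use $-\langle\zeta_k,d_k\rangle\le\|\zeta_k\|^2/(2\lambda)+\lambda\|d_k\|^2/2$. This yields
$$(h+r)(x_{k+1})\le(h+r)(x_k)+\frac{\|\zeta_k\|^2}{2\lambda}-\frac\lambda2\|d_k\|^2.$$
Hence $\lambda^2\sum_k\|d_k\|^2\le2\lambda\Delta'+\sum_k\|\zeta_k\|^2$.

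Optimality of $x_{k+1}$ gives $-g_k-3\lambda d_k\in\hat\partial r(x_{k+1})$. The distance at $x_{k+1}$ is thus at most $\|\zeta_k\|+4\lambda\|d_k\|$. Its square is at most $2\|\zeta_k\|^2+32\lambda^2\|d_k\|^2$, and summing proves the claim. ∎

**Proof of Theorem 3.2.** Apply Lemma 3.1 to $h=f^{1/\lambda}$. By Lemma 2.1 we may take $\Delta'=\Delta+G\delta/2$, and $\nabla h(x_k)$ is a subgradient of $f$ at a point within $G/\lambda=\delta$ of $x_k$. Therefore
$$\mathbb E[\operatorname{res}^+_\delta(x_R)^2]\le64\lambda\Delta'/K+34\epsilon^2/68\le\epsilon^2.\qquad∎$$

**Proof of Corollary 3.2.1.** We have $K=O(G\Delta/(\delta\epsilon^2))$. Fix an outer iterate $x$, and let $p^*$ minimize $f(p)+\frac\lambda2\|p-x\|^2$. The error of $g=\lambda(x-\hat p)$ has norm $\lambda\|\hat p-p^*\|$. We treat the three terms of $\mathcal R$ in reverse order.

*Third term.* We use the standard argument of [21], allowing unbiased subgradients $\hat g_t$ at $p^{(t)}$ with second moment at most $\sigma^2$. Start from $p^{(1)}=x$ and set
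$$p^{(t+1)}=p^{(t)}-\frac{\hat g_t+\lambda(p^{(t)}-x)}{\lambda t}.$$
Then $\lambda(x-p^{(t+1)})$ is the average of $\hat g_1,\dots,\hat g_t$. The numerator above therefore has second moment at most $4\sigma^2$.

By strong convexity, $a_t=\lambda^2\mathbb E\|p^{(t)}-p^*\|^2$ satisfies
$$a_{t+1}\le(1-2/t)a_t+4\sigma^2/t^2.$$
Induction gives $a_{t+1}\le4\sigma^2/t$. So $\lceil272\sigma^2/\epsilon^2\rceil$ inner steps suffice. Taking $\sigma=G$ gives the third term.

*Second term.* Suppose that it is the smallest, so that $1\le L\delta/G\le(G/\epsilon)^4$. The inner problem has condition number $\kappa=1+L\delta/G$. After $T$ steps from $x$, the accelerated gradient method [22, Section 2.2] satisfies
$$\|\hat p-p^*\|^2\le(1+\kappa)\exp(-T/\sqrt\kappa)\,\|x-p^*\|^2.$$
Since $\lambda\|x-p^*\|\le G$, it suffices to take $T=O(\sqrt{L\delta/G}\,\log(2G/\epsilon))$.

*First term.* Apply Lemma 3.1 directly with $h=f$, $\lambda=L$ and $g_k=\nabla f(x_k)$. ∎

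**Proof of Corollary 3.2.2.** The sampled subgradient is unbiased. By independence, its variance is at most $M^{-2}\sum_i(1-p_i)G_i^2/p_i\le G^2$. We may thus take $\sigma^2=2G^2$ in the preceding proof. The expected batch size is $\sum_ip_i=1$. ∎

### B. The Hard Instance

**Proof of Lemma 4.1.** We first show that each $w\in C\setminus W$ has a direction $\xi\ne0$ such that $w+t\xi\in C$ for all small $t\ge0$ and
$$\langle g,\xi\rangle\le-\|\xi\|/4\qquad\text{for all }g\in\partial_\rho\Phi(w).\tag{5}$$

Write $w=(\bar x,\tau)$. The norm term in (3) is negative within distance $\rho$ of $w$. Hence each such $g$ is a convex combination of vectors $(\nabla\ell,1)$, where $\ell$ attains the maximum $\varphi$ at some point within $\rho$ of $\bar x$. These pieces satisfy
$$\ell(\bar x)\ge\varphi(\bar x)-2\Lambda\rho=\varphi(\bar x)-D.\tag{6}$$

Suppose first that $w=(x,-\Sigma(x))$ with $x$ forward but not terminal. We may assume that its current move has $s_v<1$ or $y_c<Y_e$. Indeed, a tree move with $s_v=1$ is complete for the child given by its row maxima. After any complete move, the next move is in progress with zero coordinates.

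*Case 1: a tree move at $v$ with $s_v<1$.* Let $\xi$ have entry $1$ at $s_v$, entry $1/\sqrt n$ at each $z_{v,j,u_{v,j}}$, and entry $-1$ at $\tau$. This direction is feasible, and every piece is constant along it. Thus $\langle g,\xi\rangle=-1$, while $\|\xi\|=\sqrt3$.

*Case 2: a checkpoint move at $c$, of level $e$, with $y_c<Y_e$.* Let $\xi$ have entry $1$ at $y_c$ and entry $-1$ at $\tau$. It suffices to show that no piece satisfying (6) involves $y_c$. Then $\langle g,\xi\rangle=-1$, while $\|\xi\|=\sqrt2$.

We first bound $\varphi(x)$ from below. By (2),
$$h_{c_{e-1}}(x)=(25D-1)(e-1)-26D\gamma(c_{e-1}).$$
Consider a wrong edge in epoch $e$, leaving a node $v$. In at least $n/2$ rows, $u_{v,j}$ differs from the position of a largest entry. In those rows $\sqrt n\,z_{v,j,u_{v,j}}\le1/2$, and in the others this quantity is at most $1$. Hence
$$\max_jq_{v,j}(x)\ge q_v(x)\ge A/4-2\ge52m.$$

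If epoch $e$ is not good, let $S$ consist of these nodes and choose maximizing rows. This adds at least $26D$ to $h_{c_{e-1}}(x)$. If the epoch is good, take $S=\emptyset$ and use $\gamma(c)=\gamma(c_{e-1})+1$. Either way,
$$\varphi(x)\ge(25D-1)e-26D\gamma(c)+D+1.$$

Now let $\ell$ involve $y_c$. Its checkpoint is $c$ or a descendant of $c$, of a level $e'$ with $e\in I(e')$. At $x$, the $s$ and $z$ coordinates of its set $S$ vanish, so its $q$-terms are negative. Its $y$ coordinates of level above $e$ also vanish. By (2),
$$\ell(x)\le25De-e-26D\gamma(c)<\varphi(x)-D.$$
This violates (6).

It remains to treat $w=(\alpha x,\psi(\alpha))$ with $x$ terminal and $\alpha>0$. Take $\xi=-(x,\psi'(\alpha))$, using the left derivative. This direction is feasible. Since $\|x\|\le2ED$ and $|\psi'|\le6ED$, we have $\|\xi\|\le8ED$. It suffices to show $\langle g,\xi\rangle\le-2ED$.

*Case 3: $\alpha\le1/2$.* Here $\psi'(\alpha)=2ED$. Every piece has $\langle\nabla\ell,x\rangle\ge0$, because $y_c\ge0$ and $\sqrt n\,z_{v,j,b}\le s_v$. The claim follows.

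*Case 4: $\alpha>1/2$.* Since $w\notin W$, the leaf $c$ of $x$ has $\gamma(c)\le E/4$. For a piece satisfying (6),
$$\alpha\langle\nabla\ell,x\rangle\ge\ell(\alpha x)\ge h_c(\alpha x)-D\ge25\alpha ED-E-\tfrac{13}2ED-D\ge\big(25\alpha-\tfrac{17}2\big)ED.$$
Thus $\langle\nabla\ell,x\rangle\ge8ED$, and $\langle g,\xi\rangle\le-8ED+6ED$. This proves (5).

Finally, let $g\in\partial_{\rho/3}f(w)$ and $\nu\in N_C(w)$. By Lemma 2.1 and $3\Lambda\eta\le\rho/3$, we have $g\in\partial_{2\rho/3}\Phi(w)$. Choose $w_k\to w$ in $C$ and $\nu_k\in\hat N_C(w_k)$ with $\nu_k\to\nu$.

The set $W$ is closed. So for large $k$ we have $w_k\notin W$ and $g\in\partial_\rho\Phi(w_k)$. A Fréchet normal has nonpositive inner product with every feasible direction. Hence (5) at $w_k$ gives $\|g+\nu_k\|\ge1/4$. Let $k\to\infty$. ∎

### C. The Lower Bound

**Proof of Lemma 5.1.** Consider an edge leading into a node of $V_t$. All entries of its label have been guessed. Since there has been no accident, the label disagrees with every entry not released before round $t$. The earlier releases therefore determine whether the edge is correct.

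They consequently determine which nodes are guarded in any subset of $V_t$, and the value $\gamma(c)$ for checkpoints $c\in V_t$. This proves the second assertion.

Call a piece *known* if its checkpoint is the root or lies in $V_t$, its set $S$ lies in $V_t$, and its chosen entries $u_{v,j(v)}$ have been released by the end of round $t$. A node of $S$ that is not guarded in $S$ is not guarded in $V_t$, so its whole secret has been released. Thus the queries and releases determine all known pieces.

Let $\varphi_t$ be their maximum. Define $\Phi_t$ and $f_t$ by (3) with $\varphi_t$ in place of $\varphi$. By locality, it suffices to show that $f=f_t$ near every query of round $t$.

Let $w=(x,\tau)$ be sufficiently close to such a query, and let $w'=(x',\tau')=\operatorname{prox}_{\eta\Phi_t}(w)$. We will prove that $\Phi(w')=\Phi_t(w')$. Since $\Phi_t\le\Phi$, this gives
$$f(w)\le\Phi(w')+\frac{\|w'-w\|^2}{2\eta}=f_t(w)\le f(w).$$

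If the query is not bounded, then $\|x'\|\ge7ED-3\Lambda\eta\ge6ED$. The norm term at $x'$ is then at least $\Lambda\|x'\|\ge\varphi(x')$, and we are done.

Suppose that the query is bounded. Since $\varphi_t\ge0$, the norm term can be active only at $x'\ne0$, where its gradient is a positive multiple of $x'$. The optimality condition therefore has the form
$$x'=\frac{x-\eta g^\circ}{1+\beta},$$
where $\beta\ge0$ and $g^\circ$ lies in the convex hull of the gradients of known pieces. The vector $g^\circ$ vanishes on nodes outside $V_t$, and its entries are at most $A\sqrt n$ in absolute value. This has two consequences.

(a) *Unnamed nodes.* If $v\notin V_t$, then $\|x'_v\|<\theta$. Hence $q_{v,j}(x')<0$ for all $j$ when $v$ is internal, and $Ay'_v<1$ when $v$ is a non-root checkpoint.

(b) *Unreleased rows.* Let $v\in V_t$ be internal, and suppose that $u_{v,j}$ was not released before round $t$. There was no accident, so $|z_{v,j,u_{v,j}}|<\theta$. Since $\eta A\sqrt n\le\theta$,
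$$A\sqrt n\,|z'_{v,j,u_{v,j}}|\le2A\sqrt n\,\theta=\frac1{2n}.$$
Because of the shifts $-j/n$, the first such row maximizes $q_{v,j}(x')$ among all such rows. That row is released in round $t$. Thus $\max_jq_{v,j}(x')$ is attained at a released row.

Take any piece, with checkpoint $c$ of level $e$ and set $S$. Replace $S$ by $S\cap V_t$, and choose a maximizing released row at each guarded node. By (a), the deleted terms were negative. Retained guarded nodes stay guarded. By (b) and $\max_jq_{v,j}\ge q_v$, no retained term decreases.

If $c$ is the root or lies in $V_t$, the new piece is known. Otherwise $S\cap V_t=\emptyset$, because $V_t$ is closed under taking ancestors. The new piece is then $h_c$. With $c^\circ=c_{e-\operatorname{low}(e)}$, (a) gives
$$h_c(x')\le h_{c^\circ}(x')+Ay'_c-1\le h_{c^\circ}(x').$$
Repeating this step leads to a known piece. Hence $\varphi(x')=\varphi_t(x')$. ∎

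**Proof of Lemma 5.2.** Condition on the queries and releases through round $t-1$, and on the absence of an accident so far. By Lemma 5.1 and induction, this event says exactly that the released entries have given values and that certain guessed values are excluded for the other entries.

Each unreleased entry is therefore uniform on at least $B-(n+1)Z$ values, and the queries of round $t$ are fixed. A union bound over all rounds and guesses bounds the probability of an accident by
$$\frac{(n+1)Z}{B-(n+1)Z}=\frac1{10}.\qquad∎$$

**Proof of Lemma 5.3.** We prove the following claim by induction on $k\in\{0,\dots,m\}$.

*Claim. Let $a_0,\dots,a_k$ be a downward path of correct edges, where $a_0$ has offset $0$ and $a_k$ is named. If $t(a_k)-t(a_0)\le n/2$, then the subtree rooted at $a_0$ contains at least $2^k$ named nodes.*

The case $k=0$ is immediate. Let $k\ge1$, fix $i<k$, and put $t=t(a_{i+1})$. The edge $(a_i,a_{i+1})$ is correct and there is no accident. So more than $n/2$ entries of $u_{a_i}$ were released before round $t$. In particular, $a_i\in V_{t-1}$.

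If $a_i$ were guarded in $V_{t-1}$, it would have been guarded in every round since it was named. At most $t-t(a_i)\le n/2$ of its entries would then have been released. Hence $a_i$ is not guarded in $V_{t-1}$.

Since $a_i$ is on track with offset $i$, it has an on-track proper descendant $v\in V_{t-1}$ of offset $i$. The node $v$ is not in the subtree of $a_{i+1}$, because $a_{i+1}\notin V_{t-1}$.

Let $v_0$ be the ancestor $i$ levels above $v$. It has offset $0$ and depth at least $|a_0|+m>|a_i|$. It therefore lies in the subtree of a child of $a_i$ other than $a_{i+1}$. The path from $v_0$ to $v$ consists of $i$ correct edges, and
$$t(a_0)\le t(v_0)\le t(v)\le t(a_k).$$
By induction, the subtree of $v_0$ contains at least $2^i$ named nodes.

These subtrees are disjoint for different $i$, and none contains $a_k$. Together with $a_k$, they give at least $1+\sum_{i<k}2^i=2^k$ named nodes. This proves the claim.

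For $k=m$, the conclusion contradicts $2^m>Z$. The lemma follows. ∎

**Proof of Theorem 5.4.** If $L\delta<G$, replace $G$ by $L\delta$. This preserves the hypotheses, shrinks the class of losses, and leaves $\mathcal R=L\Delta/\epsilon^2$ unchanged. We may therefore assume $L\delta\ge G$.

*Parameters.* Let $D$ be the largest multiple of $m$ with $45\epsilon A\sqrt D\le G$. Since $45\cdot216<10^4$, we have $D\ge m$, and hence $D\ge\frac12(G/(45A\epsilon))^2$. Set
$$E=\Big\lfloor\frac{\Delta}{6G\delta}\Big\rfloor,\qquad n=\min\Big\{\Big\lfloor\sqrt{L\delta/G}\Big\rfloor,\ \frac Dm\Big\}.$$
Both are positive integers, and $E<2^m$. For a universal $c_0>0$,
$$\frac{EDn}{16m}\ \ge\ c_0\,\frac{\Delta}{\epsilon^2}\min\Big\{\frac{\sqrt{LG/\delta}}{m^3},\ \frac{G^3}{\delta\epsilon^2m^6}\Big\}\ \ge\ \frac{c_0\mathcal R}{m^6}.$$

By adding empty rounds, we may take $N=\lfloor EDn/(16m)\rfloor$. Using $n\le D$ and $A^2D\le(G/(45\epsilon))^2$, we get
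$$Z\le3136\,QA^2E^4D^8\le2Q\Big(\frac{\Delta}{\delta\epsilon}\Big)^{16}<2^m.$$

*Scaling.* Put $\omega=3\delta/\rho=18A\delta/\sqrt D$. Use the feasible set $\omega C$ and the convex loss $\tilde f(w)=5\epsilon\omega f(w/\omega)$. This instance satisfies Assumption 1:

- Its Lipschitz constant is at most $15\epsilon\Lambda=45\epsilon A\sqrt D\le G$.
- Its smoothness constant is at most $5\epsilon/(\omega\eta)=45\epsilon A\sqrt D\,n^2/\delta\le Gn^2/\delta\le L$.
- By (4), its initial gap is at most $15\epsilon\omega ED\le6G\delta E\le\Delta$.

By Lemma 4.1, every point outside $\omega W$ has $\operatorname{res}_\delta\ge5\epsilon/4$. A local oracle for $\tilde f$ is a local oracle for $f$ after rescaling the queries. It remains to bound the probability that the rescaled output lies in $W$.

*Counting rounds.* Suppose that it does, and that no accident occurs. The output is a bounded query with $y_c\ge Y_E/2\ge\theta$ for a winning leaf $c$. It therefore names $c$.

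The path to $c$ has more than $E/4$ good epochs, and hence more than $ED/(8m)$ perfect blocks. Summing Lemma 5.3 along this path gives
$$N\ge t(c)-t(\text{root})>\frac{ED}{8m}\cdot\frac n2,$$
a contradiction.

Success thus requires an accident. By Lemma 5.2, this has probability at most $1/10$ over the secrets, for each seed. Averaging over the seed, some fixed choice of secrets gives success probability at most $1/10$. ∎

**Proof of Corollary 5.4.1.** Combine Theorem 5.4 with Corollary 3.2.1, applied with $\epsilon/2$, and Markov's inequality. ∎

**Proof of Corollary 5.4.2.** The upper bound is Corollary 3.2.2. For the lower bound, take $f_i=(G_i/G)\tilde f$. Each $f_i$ is convex and $G_i$-Lipschitz, their mean is $\tilde f$, and one call to $\tilde f$ simulates one component call.

An algorithm that succeeds with probability $3/4$ can be stopped at ten times its worst-case expected cost. It then still succeeds with probability at least $0.65$, so Theorem 5.4 applies. ∎
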